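# The sharp delay tolerance of asynchronous Jacobi in distributed memory: Three regimes and a separation from randomized Gauss–Seidel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for asynchronous relaxation are commonly proved by assuming that every update picks an unknown uniformly at random. In the asynchronous Jacobi method, each of $p$ nodes instead sweeps cyclically through its own $n/p$ unknowns, and only the interleaving of the nodes is random. We determine how much delay this method tolerates on symmetric positive definite systems with unit diagonal and bounded absolute row sums. Let $\beta$ be the relaxation parameter, and let $\sigma$ bound the absolute row sums of the entries coupling different nodes. The worst-case tolerable delay is $\Theta(n)$ if $\beta(1+\sigma)<2$, is $\Theta(\sqrt{np})$ if $\beta(1+\sigma/2)<2<\beta(1+\sigma)$, and is $\Theta(p)$ if $\beta(1+\sigma/2)>2$. The middle case assumes $n/p\ge\log p$. Below the threshold, the convergence rate has the order of the bound for synchronous randomized Gauss–Seidel (RGS), even under adversarial delays. Above it, a constant delay causes divergence on a sparse matrix, with probability one when $\beta=1$. In particular, asynchronous Jacobi can diverge almost surely on four nodes, with a delay independent of $n$, on systems for which asynchronous RGS converges.

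## 1 Introduction

We study the solution of a large symmetric positive definite (SPD) system $Ax=b$ by asynchronous relaxation on a distributed memory machine. Each node repeatedly relaxes the unknowns it owns, using whatever values have arrived from the other nodes. The basic question is how stale these values may be before convergence suffers.

Chazan and Miranker [5] characterized convergence under all delays by a generalized diagonal dominance condition, which many SPD matrices violate. Guarantees for general SPD matrices and deterministic update orders use a step size that decreases with the delay bound $\tau$ [3]. For example, the analyses in [6, 20] require $\beta=O(1/\tau)$. Much more is known when the unknowns are sampled at random, as in the randomized Gauss–Seidel (RGS) method [16]. This approach was developed by Avron, Druinsky and Gupta [1]; see also [7, 8].

Carson and Ma [4] extended the randomized theory to distributed memory. They prove linear convergence when

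$$2-\beta-2\beta\bigl(\sqrt{\rho\tau}+\rho\tau\bigr)>0, \tag{1}$$

where $n\rho$ is the largest absolute row sum of the entries that couple different nodes. For bounded $n\rho$, this permits delays of order $n$. They transfer the result to asynchronous Jacobi by observing that the global update order is random even if every node follows a fixed order [4, Remark 1 and Assumption 1]. This is a modeling assumption, and it leaves open whether random timing can actually replace random sampling.

In this paper we answer that question. We keep the cyclic local sweeps and randomize only their interleaving. For matrices with $n\rho\le\sigma$, the tolerable delay has the order $\tau_\star$ given below.

| Regime | Condition | Condition for $\beta=1$ | $\tau_\star$ |
|---|---|---|---|
| I | $\beta(1+\sigma)<2$ | $\sigma<1$ | $n$ |
| II | $\beta(1+\sigma/2)<2<\beta(1+\sigma)$ | $1<\sigma<2$ | $\sqrt{np}$ |
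| III | $\beta(1+\sigma/2)>2$ | $\sigma>2$ | $p$ |

We prove matching convergence and divergence results in every regime. Hence both boundaries between the regimes are exact, and the tolerance predicted by (1) holds throughout the matrix class in Regime I but not in Regimes II and III.

The condition $\sigma<1$ is familiar from synchronous hybrid Gauss–Seidel smoothers [2]. It is also known that a cyclic order can be much slower than a random one on dense matrices [19]. The separation proved here concerns stability, occurs for sparse matrices, and needs no adversarial scheduler. To our knowledge, the second boundary, the scale $\sqrt{np}$, and the divergence results are new.

Section 2 defines the model. Sections 3 and 4 contain the convergence and divergence analyses, and Section 5 discusses their consequences.

We write $I_i$ for the $i$-th column of the identity, $\mathbf 1$ for the vector of ones, and $|A|$ for the entrywise absolute value. The symbols $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_A$ denote the $2$-norm, the maximum absolute row sum, and the $A$-norm. Iteration indices are nonnegative integers.

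## 2 The algorithm and its model

By symmetric diagonal scaling we may assume that $A$ has unit diagonal. Let $n=pm$ with $p\ge2$, and let node $q$ own a set $\Omega_q$ of $m$ indices. Write $A=A_d+A_{\rm off}$, where $A_d$ is the block diagonal part for this partition. The parameter of [4] is $\rho=\|A_{\rm off}\|_\infty/n$.

We consider the method of [4, Algorithm 2], with $\beta\in(0,2)$.

> **Algorithm 1 (asynchronous Jacobi on node $q$).** Cycle through $i\in\Omega_q$ in increasing order. For each $i$, set $x_i\leftarrow x_i+\beta(b_i-A_{i,:}x)$ using the locally available values, and send $x_i$ to the nodes that need it.

One iteration is one component update. At iteration $j$, a node $q_j$ *fires* and updates the next index $i_j$ in its cycle. Let $\mathcal F_j$ be the information in $q_0,\dots,q_j$.

**Assumption 1.** The nodes $q_0,q_1,\dots$ are independent and uniform on $\{1,\dots,p\}$.

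This is the order produced by independent, identically distributed exponential computation times. For $p=n$ it gives RGS.

**Assumption 2.** The set $M_j$ of earlier updates missing at iteration $j$ is $\mathcal F_j$-measurable and satisfies
$$M_j\subseteq\{k:\ 0<j-k\le\tau,\ q_k\ne q_j\}.$$

Delays may thus depend on the sender, the receiver, the index, and the entire history. Additional independent randomness is covered by conditioning. When equality holds for every $j$, we speak of the *constant delay* $\tau$.

With $e^{(j)}=A^{-1}b-x^{(j)}$, the iteration is

$$\gamma_j=(Ae^{(j)})_{i_j}+\beta\sum_{k\in M_j}A_{i_j,i_k}\gamma_k,\qquad e^{(j+1)}=e^{(j)}-\beta\gamma_jI_{i_j}. \tag{2}$$

Let $\mathcal A(\sigma,\Delta)$ be the class of SPD matrices with unit diagonal, $\|A_{\rm off}\|_\infty\le\sigma$ and $\|A\|_\infty\le\Delta$. Throughout, $\sigma>0$, the pair $(\beta,\sigma)$ lies in one of the three regimes, and $\tau_\star$ is taken from the table. As in [4], we put
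$$\mathbb E_j=\mathbb E\|e^{(j)}\|_A^2,\qquad \mu=\lambda_{\min}(A)/n.$$

## 3 Convergence analysis

**Theorem 1.** *There are $c,C>0$, depending only on $\beta,\sigma,\Delta$, with the following property. Let $A\in\mathcal A(\sigma,\Delta)$, and let Assumptions 1 and 2 hold with $\tau\le c\tau_\star$. In Regime II, assume also that $m\ge\log p$. Then*
$$\mathbb E_j\le Ce^{-c\mu j}\,\mathbb E_0\qquad\text{for all }j\ge0.$$

### 3.1 Discussion of Theorem 1

The exponent has the same order as in the bound $(1-\beta(2-\beta)\mu)^j$ for synchronous RGS [16]. No sparsity or diagonal dominance is required.

Delays matter only through *collisions*, that is, pairs of coupled updates on different nodes that are at most $\tau$ iterations apart. Under uniform sampling, collisions are rare whatever has happened before. With cyclic sweeps, nodes that have just collided are likely to collide again. The regimes correspond to three ways of controlling this.

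- In Regime I, an update gains enough energy to pay for one collision with each of its neighbors.
- In Regime II, collisions may increase the error, but only by a bounded factor during one sweep. It suffices that they are unpredictable a fraction of a sweep in advance.
- In Regime III, the error can grow exponentially within a sweep. Collisions must then be unlikely even given the immediate past.

### 3.2 Proof of Theorem 1

In this subsection, $C$ denotes constants depending only on $\beta,\sigma,\Delta$. We may assume $\tau\le n$. Define
$$w_{jk}=|(A_{\rm off})_{i_j,i_k}|\,1_{\{0<j-k\le\tau\}},\qquad K_j=2\,\mathbb E\sum_kw_{jk}|\gamma_j\gamma_k|.$$
A collision is a pair $(k,j)$ with $w_{jk}>0$. Expanding $\|e^{(j+1)}\|_A^2$ and using (2) gives

$$\mathbb E_{j+1}\le\mathbb E_j-\beta(2-\beta)\,\mathbb E\gamma_j^2+\beta^2K_j. \tag{3}$$

For $1\le\zeta\le e^{1/(10n)}$, let $S_J=\sum_{j<J}\zeta^j\,\mathbb E\gamma_j^2$. The main task is to prove, uniformly in $J$ and $\zeta$, that

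$$\sum_{j<J}\zeta^jK_j\le\vartheta S_J+C\,\mathbb E_0\quad\text{for a constant }\vartheta\text{ with }\beta(1+\vartheta)<2. \tag{4}$$

The proof has four steps.

1. Step 1 bounds the residual by past updates.
2. Step 2 proves (4) in Regimes I and III.
3. Step 3 proves (4) in Regime II.
4. Step 4 derives the rate.

**Step 1: Bounding the residual by past updates.**

For $k<t$, let $\nu_{k,t}$ be the number of updates of index $i_k$ in $[k,t)$. For fixed $t$, the updates of any one index have distinct values $\nu_{k,t}=1,2,\dots$. Since $\sum_{\nu\ge1}\nu^{-2}<2$, the Cauchy–Schwarz inequality gives

$$\Bigl(\sum_{k\in\mathcal K}P_{i,i_k}|\gamma_k|\Bigr)^2\le2\|P\|_\infty\sum_{k\in\mathcal K}P_{i,i_k}\nu_{k,t}^2\gamma_k^2 \tag{5}$$

for every nonnegative matrix $P$ and every $\mathcal K\subseteq[0,t)$. Moreover, $\nu_{k,t}\le1+N/m$, where $N\sim\mathrm{Bin}(t-k-1,1/p)$ counts the firings of $q_k$ in $(k,t)$. Hence

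$$\mathbb E[\nu_{k,t}^4\mid\mathcal F_k]\le C\bigl(1+(t-k)/n\bigr)^4. \tag{6}$$

Define the $\mathcal F_{t-1}$-measurable vector $h^{(t)}$ by
$$h_i^{(t)}=|(Ae^{(t)})_i|+\beta\sum_{t-\tau\le k<t}|A_{i,i_k}||\gamma_k|.$$

**Lemma 1.** *For every integer $1\le B\le n$,*
$$\sum_{t<J,\ B\mid t}\zeta^t\,\mathbb E\|h^{(t)}\|^2\le C\,\frac nB\,(S_J+\mathbb E_0).$$

*Proof.* Let $\mathcal K_i$ be the set of $k<t$ such that index $i$ is not updated in $(k+\tau,t)$. If $l$ is the last update of $i$ before $t$, then $\mathcal K_i=[l-\tau,t)$, and (2) gives
$$(Ae^{(t)})_i=\gamma_l-\beta\sum_{k\in M_l\cup[l,t)}A_{i,i_k}\gamma_k.$$
If there is no such update, then $\mathcal K_i=[0,t)$, and we expand from $e^{(0)}$ instead. In both cases,
$$h_i^{(t)}\le5\sum_{k\in\mathcal K_i}|A_{i,i_k}||\gamma_k|+|(Ae^{(0)})_i|\,1_{\{i\text{ is not updated before }t\}}.$$

For $N\sim\mathrm{Bin}(d,1/p)$, we have $\Pr(N<m)\le e^m\,\mathbb Ee^{-N}\le e^{m(1-d/(2n))}$. Thus, given the past, an index is skipped during $d$ consecutive iterations with probability at most $e^{1-d/(2n)}$. By (6) and the Cauchy–Schwarz inequality,
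$$\mathbb E[\nu_{k,t}^21_{\{k\in\mathcal K_i\}}\mid\mathcal F_k]\le Ce^{-(t-k)/(5n)}.$$
Now apply (5), sum over $i$, and use $\|Ae^{(0)}\|^2\le\Delta\mathbb E_0$. This gives
$$\mathbb E\|h^{(t)}\|^2\le C\sum_{k<t}e^{-(t-k)/(5n)}\,\mathbb E\gamma_k^2+Ce^{-t/(5n)}\,\mathbb E_0.$$
Multiplying by $\zeta^t$ and summing the geometric series over multiples of $B$ proves the lemma. ∎

**Step 2: Controlling collisions in Regimes I and III.**

Suppose that a random set $\mathcal C$ of collisions satisfies

$$\mathbb E\Bigl[\sum_{j:(k,j)\in\mathcal C}w_{jk}\nu_{k,j}^2\Bigm|\mathcal F_k\Bigr]\le\varepsilon\qquad\text{for all }k. \tag{7}$$

By the Cauchy–Schwarz inequality and (5), its contribution to the left side of (4) is at most
$$2S_J^{1/2}(2\sigma\zeta^\tau\varepsilon S_J)^{1/2}\le C\sqrt\varepsilon\,S_J.$$

*Regime III.* Given $\mathcal F_{j-1}$, the index $i_j$ is uniform on $p$ distinct values, so $\mathbb E[w_{jk}\mid\mathcal F_{j-1}]\le\sigma/p$. Also, $\nu_{k,j}$ is $\mathcal F_{j-1}$-measurable. By (6), the set of all collisions satisfies (7) with $\varepsilon=C\tau/p$. This proves (4) when $\tau\le cp$ and $c$ is small. The argument is valid for every $(\beta,\sigma)$.

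*Regime I.* Call a collision $(k,j)$ *irregular* if nodes $q_k$ and $q_j$ together fire at least $m$ times in $(k,k+2\tau]$, and *regular* otherwise.

For $i\notin\Omega_{q_k}$, let $N_i\sim\mathrm{Bin}(2\tau,2/p)$ count the firings of $q_k$ and of the owner of $i$ in this interval. At most $1+N_i/m$ collisions $(k,j)$ have $i_j=i$, and each has $\nu_{k,j}\le1+N_i/m$. For the irregular collisions, the sum in (7) is therefore at most
$$8\sum_i|(A_{\rm off})_{i,i_k}|\,(N_i/m)^3.$$
A binomial variable with mean $a$ has third moment at most $a+3a^2+a^3$. Here $a=4m\tau/n$, so (7) holds with $\varepsilon=C\tau/n$.

Next, an update $u$ has at most one regular collision with updates of a given index $i$. Indeed, suppose that $v<v'$ both update $i$ and both collide with $u$. Put $k=\min(u,v)$. The owner of $i$ fires at least $m$ times in $(v,v']\subseteq(k,k+2\tau]$, so the collision between $u$ and $v$ is irregular.

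The weights of the regular collisions containing any one update thus sum to at most $\sigma$. Since $2|\gamma_j\gamma_k|\le\gamma_j^2+\gamma_k^2$, these collisions contribute at most $\zeta^\tau\sigma S_J$. Hence (4) holds with $\vartheta=\sigma+C\sqrt c$ when $\tau\le cn$ and $c$ is small.

**Step 3: Controlling collisions in Regime II.**

Set
$$2\alpha=2-\beta-\beta\sigma/2>0,\qquad D=(1+2\Delta/\alpha)^2,\qquad\theta=\frac1{2e^3D},\qquad B=\lfloor\theta n\rfloor.$$
We may assume $m\ge m_1$ for a large constant $m_1$. Otherwise $\sqrt{np}\le p\sqrt{m_1}$, and the argument for Regime III applies. In particular, we may assume $B\ge\theta n/2$ and $\tau\le B/2$.

Fix a window $W=[t,t+2B)$, condition on $\mathcal F_{t-1}$, and write $h=h^{(t)}$. By (2), the vector $\gamma=(\gamma_j)_{j\in W}$ solves
$$L\gamma=f,\qquad |f_j|\le h_{i_j},$$
where $L$ is unit lower triangular with $L_{jk}=\beta A_{i_j,i_k}1_{\{k\notin M_j\}}$ for $k<j$.

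Call a set of updates *simple* if their indices are distinct. For simple $F,F'\subseteq W$, the matrix $|L_{F,F'}|$ is dominated by a submatrix of $2|A|$, so $\|L_{F,F'}\|\le2\Delta$. The next lemma is the source of the second boundary.

**Lemma 2.** *If $F\subseteq W$ is simple, then $L_{F,F}+L_{F,F}^\top\succeq2\alpha I$. In particular, $\|L_{F,F}^{-1}\|\le1/\alpha$.*

*Proof.* Identify the updates in $F$ with their indices. Each entry of $A$ between different nodes is either used or missed. Therefore
$$L_{F,F}+L_{F,F}^\top=(2-\beta)I+\tfrac\beta2(A+A_d)_{F,F}+\tfrac\beta2\Sigma,$$
where $\Sigma$ is the symmetric matrix obtained from $(A_{\rm off})_{F,F}$ by reversing the signs of the missed entries. Both $A$ and $A_d$ are positive definite, and $\|\Sigma\|\le\sigma$. ∎

We also need a bound on the probability of a specified collision.

**Lemma 3.** *Let $i,i'$ belong to different nodes, and let $T,T'\ge t$ be their next update times. Then*
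$$\Pr\bigl(T\ge t+B/2,\ 0<T'-T\le\tau\bigr)\le3\tau/\sqrt{Bp}.$$

*Proof.* Counting from $t$, let $T$ be the $a$-th firing of its node $q$, and let $T'$ be the $a'$-th firing of its node $q'$. The numbers $a,a'$ are determined by $\mathcal F_{t-1}$. Let $Z$ and $Y$ count the firings of $q'$ in $[t,T)$ and $(T,T+\tau]$, respectively. Then $Y$ is independent of $(T,Z)$ and has mean $\tau/p$. The event requires $1\le a'-Z\le Y$.

Suppose that $a\ge B/(4p)$. Since
$$\Pr(Z=z)=\binom{a+z-1}{z}2^{-a-z}\le a^{-1/2},$$
the probability is at most $a^{-1/2}\,\mathbb EY\le2\tau/\sqrt{Bp}$.

Suppose that $a<B/(4p)$. Chebyshev's inequality for the number of firings of $q$ gives
$$\Pr(T\ge t+B/2)\le\min(1,8p/B)\le\sqrt{8p/B}.$$
Multiplying by $\Pr(Y\ge1)\le\tau/p$ completes the proof. ∎

We first treat windows in which an index is repeated. Let $N_q$ count the firings of node $q$ in $W$. The number of updates that repeat an earlier index of $W$ is $R=\sum_q(N_q-m)^+$. Cutting $W$ just before each of them gives simple intervals $F_0,\dots,F_R$. By Lemma 2,
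$$\|\gamma_{F_a}\|\le\alpha^{-1}\Bigl(\|h\|+2\Delta\sum_{a'<a}\|\gamma_{F_{a'}}\|\Bigr).$$
Consequently,

$$2\sum_{j,k\in W}w_{jk}|\gamma_j\gamma_k|\le\sigma\Bigl(\sum_a\|\gamma_{F_a}\|\Bigr)^2\le\sigma D^{R+1}\|h\|^2. \tag{8}$$

For $l>m$, we have $\Pr(N_q=l)\le(2e\theta)^l$. Hence $\mathbb ED^{(N_q-m)^+}\le1+e^{-2m}$. Multinomial counts are negatively associated [15], so $\mathbb E\prod_q\varphi(N_q)\le\prod_q\mathbb E\varphi(N_q)$ for nondecreasing $\varphi\ge0$. Since $p\le e^m$ and $D\ge2$,

$$\mathbb E[D^R1_{\{R\ge1\}}]\le2\bigl(\mathbb ED^R-1\bigr)\le2\bigl((1+e^{-2m})^p-1\bigr)\le4e^{-m}. \tag{9}$$

Now consider the event $R=0$. Lemma 3 cannot be applied directly, because the sizes of the updates depend on the collisions. We remove this dependence by approximating $L^{-1}$ with a polynomial, a device familiar from decay estimates for inverses [10].

With $\eta=\alpha/(4\Delta^2)$, Lemma 2 gives
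$$\|I-\eta L\|\le\xi:=\bigl(1-\alpha^2/(4\Delta^2)\bigr)^{1/2}<1.$$
For an integer $d\ge1$, put
$$\gamma'=\eta\sum_{l<d}(I-\eta L)^lf,\qquad g=\eta\sum_{l<d}(I+2\eta|A|)^lh.$$
Then
$$\|\gamma\|\le\|h\|/\alpha,\qquad\|\gamma-\gamma'\|\le\xi^d\|h\|/\alpha,\qquad|\gamma'_j|\le g_{i_j}.$$
The vector $g$ is $\mathcal F_{t-1}$-measurable, and $\|g\|^2\le C_d\|h\|^2$ with $C_d$ depending only on $d,\beta,\sigma,\Delta$.

Let $W'=[t+B,t+2B)$. Every collision $(k,j)$ with $j\in W'$ has $k\ge t+B/2$. On $R=0$,
$$2\sum_{j\in W'}\sum_kw_{jk}|\gamma_j\gamma_k|\le2\sum_{j\in W'}\sum_kw_{jk}\,g_{i_j}g_{i_k}+C\xi^d\|h\|^2.$$
By Lemma 3, the expectation of the first term on the right, restricted to $R=0$, is at most $6\tau(Bp)^{-1/2}g^\top|A_{\rm off}|g$. Combining this with (8) and (9) and removing the conditioning gives
$$\sum_{j\in W'}K_j\le C\varepsilon\,\mathbb E\|h^{(t)}\|^2,\qquad\varepsilon:=e^{-m}+\xi^d+C_d\frac\tau{\sqrt{np}}.$$

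For the initial interval, (8) and (9) give $\sum_{j<B}K_j\le C\mathbb E_0$. Sum over $t=0,B,2B,\dots$ with weights $\zeta^t$, and apply Lemma 1. This yields (4) with $\vartheta=C\varepsilon$, which is as small as required if we first take $d,m_1$ large and then take $c$ small.

**Step 4: Deriving the rate.**

Take $\zeta=e^{c_1\mu}$ with $0<c_1\le1/10$. This is admissible because $\mu\le1/n$. Multiply (3) by $\zeta^j$, sum over $j<J$, and use (4):
$$\zeta^{J-1}\mathbb E_J\le C\mathbb E_0+c_1\mu\sum_{j<J}\zeta^j\mathbb E_j-\beta(2-\beta-\beta\vartheta)S_J.$$
We have $n\mu\,\mathbb E_j\le\mathbb E\|Ae^{(j)}\|^2\le\mathbb E\|h^{(j)}\|^2$. By Lemma 1 with $B=1$, the middle term is at most $Cc_1(S_J+\mathbb E_0)$. For small $c_1$, it follows that $\zeta^{J-1}\mathbb E_J\le C\mathbb E_0$. This proves Theorem 1. ∎

## 4 Divergence analysis

We now show that none of the three orders can be improved, even for constant delays.

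**Theorem 2.** *Let $s>0$. There are $C,m_0,p_0$, depending only on $\beta,\sigma,s$, with the following property. For all $m\ge m_0$ and $p\ge p_0$, there are $A\in\mathcal A(\sigma,2+\sigma)$, an initial guess, and a constant delay $\tau\le C\tau_\star$ such that*
$$\limsup_{j\to\infty}\frac1j\log\mathbb E\|e^{(j)}\|^s>0.$$
*The matrix has at most $C$ nonzeros per row and condition number at most $C$.*

Growth of moments could be caused by rare runs alone. The next theorem shows that the unrelaxed method can fail in almost every run.

**Theorem 3.** *Let $\beta=1$. There are $C,m_0$, depending only on $\sigma$, with the following property. For all $m\ge m_0$ and $p\ge4$, there are $A\in\mathcal A(\sigma,2+\sigma)$, with at most $C$ nonzeros per row, and a constant delay $\tau\le C\tau_\star$ such that, for Lebesgue almost every initial guess,*
$$\limsup_{j\to\infty}\frac1j\log\|e^{(j)}\|>0\qquad\text{almost surely.}$$

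**Corollary 1.** *Let $\beta=1$ and $p=4$. For every sufficiently large multiple $n$ of $4$, there are a sparse SPD matrix and a constant delay $\tau=O(1)$, with $\rho\tau=O(1/n)$, for which Algorithm 1 diverges almost surely from almost every initial guess. Asynchronous RGS converges linearly in expectation for the same matrix, partition and delay.*

*Proof.* Apply Theorem 3 with $\sigma=3$. In the convention of [4], the delay bound is $\tau+1$. Since $\rho\le3/n$, condition (1) holds for large $n$, and [4, Theorem 1] applies to RGS. ∎

### 4.1 Proof of Theorem 2

**Step 1: Keeping several nodes aligned.**

Let $N_q(j)$ count the firings of node $q$ before iteration $j$. We use a standard small deviation estimate (compare [17]) in a form that is uniform in $p$.

**Lemma 4.** *For each $k\ge2$, there are $u_0,C_k$ such that, for $p\ge k$, $u\ge u_0$ and $J\ge0$,*
$$\Pr\bigl(|N_q(j)-j/p|\le u\text{ for all }q\le k,\ j\le J\bigr)\ge\exp\Bigl(-C_k\Bigl(1+\frac J{pu^2}\Bigr)\Bigr).$$

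*Proof.* Consider the walk $u^{-1}(N_q(j)-j/p)_{q\le k}$, started at an attainable point of $[-\frac12,\frac12]^k$. By the Markov property, it suffices to bound below the probability that it stays in $(-1,1)^k$ for $\lceil pu^2\rceil$ steps and ends in $(-\frac12,\frac12)^k$.

If there were no uniform bound for large $u$, this probability would tend to zero along a sequence with $u\to\infty$. Pass to a subsequence on which the starting points converge and $1/p\to a$. The increments are independent, centered, and bounded by $1/u$ in each coordinate. By the invariance principle, the rescaled walk converges to a Brownian motion with covariance $I-a\mathbf 1\mathbf 1^\top$.

This motion is nondegenerate unless $a=1/k$. In that case it is nondegenerate on $\mathbf 1^\perp$, which contains the starting point. In both cases the open event above has positive probability, a contradiction. ∎

Number the positions in a sweep $0,\dots,m-1$, and fix an integer $u\ge\max(u_0,2)$. We use at most $m/(5u)$ *stations*, at positions $2u,7u,12u,\dots$. All couplings between nodes will involve only stations of nodes $1,\dots,k$. Rows that are not specified are rows of the identity, and their initial errors are zero.

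Let $\mathcal T_N$ be the event of Lemma 4 with $J=J_N:=Nn-pu$. Then

$$\Pr(\mathcal T_N)\ge e^{-C_k}e^{-\psi N},\qquad\psi:=C_km/u^2. \tag{10}$$

On $\mathcal T_N$, each of the $k$ nodes has fired between $Nm-2u$ and $Nm$ times by iteration $J_N$. It has therefore passed every station exactly $N$ times. Its firing number $l$, counted from zero, occurs within $pu$ of iteration $pl$. This has two consequences on $\mathcal T_N$.

- **(A)** If $\tau=2pu$, updates at the same station in the same sweep do not see one another. They see all earlier station updates, since those are at least $3pu$ iterations old.
- **(B)** Suppose that there is one station, $u=\lfloor m/8\rfloor$, and $\tau=\lfloor(d-\frac12)n\rfloor$ for an integer $d\ge1$. Then the station update in sweep $t$ sees the other nodes' station updates exactly up to sweep $t-d$.

In the constructions below, $e^{(J_N)}$ takes a single value on $\mathcal T_N$. Let $\chi$ be the upper limit of $N^{-1}\log\|e^{(J_N)}\|$ for these values. By (10), it suffices to arrange $s\chi>\psi$.

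**Step 2: Constructing the matrices.**

For Regimes II and III, let $k=\lfloor\sigma\rfloor+2$. For $0<a\le\sigma$, let $H_a$ be the $k\times k$ matrix with unit diagonal and off-diagonal entries $a/(k-1)$. It is SPD, and $H_a\mathbf 1=(1+a)\mathbf 1$.

*Regime II.* Use one station, with matrix $H_\sigma$ and initial error $\mathbf 1$. By (A), each sweep multiplies this error by $1-\beta(1+\sigma)<-1$. Thus $\chi$ is a positive constant. Taking $u=\lceil K\sqrt m\rceil$ with $K$ large gives $\psi\le C_k/K^2<s\chi$ and $\tau=O(\sqrt{np})$.

*Regime III.* Put $\omega=\beta(1+\sigma/2)>2$. Since $\omega^2/4>\omega-1$, we can choose $\theta\in(0,1)$ such that $g=\omega\theta/2$ satisfies $g^2>\omega-1$. In particular, $g>1$.

Use $\ell=\lfloor m/(5u)\rfloor\ge3$ stations and the matrix
$$H_{\sigma/2}\otimes T,\qquad T=I-\tfrac\theta2(P+P^\top),$$
where $P$ is the cyclic shift of order $\ell$. Its off-node absolute row sums are $(1+\theta)\sigma/2$, and its full absolute row sums are at most $2+\sigma$.

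By (A), an error $\mathbf 1\otimes y$ keeps this form, and station $i$ performs $y_i\leftarrow y_i-\omega(Ty)_i$. List the initial entries as $y_0,\dots,y_{\ell-1}$, and the successively computed entries as $y_\ell,y_{\ell+1},\dots$. Then
$$y_t=(1-\omega)y_{t-\ell}+g(y_{t-1}+y_{t-\ell+1}).$$
The characteristic polynomial $x^\ell-gx^{\ell-1}-gx+\omega-1$ is negative at $x=g$, so it has a real root $x>g$. The initial values $y_i=x^i$ give
$$\chi\ge\ell\log g\ge\frac m{10u}\log g.$$
Hence $s\chi>\psi$ for a sufficiently large constant $u$, and $\tau=O(p)$. The underlying growth of a triangular solve along a sweep is also known from the rounding error analysis of SOR [14, Chapter 17].

*Regime I.* Let $k=3$, $\alpha=\min(\sigma,1)/2$, and $a=(1-3\alpha/2)^{1/2}$. Use one station. On each of the three nodes, couple the station to the next position with entry $a$. Couple the three stations to one another with entries $\alpha$. The Schur complement on the stations is $\frac\alpha2I+\alpha\mathbf 1\mathbf 1^\top$, so the matrix is SPD.

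Start each node with errors $(y_0,z_0)=(0,1)$ at these two positions. By (B), with $y_t=0$ for $t\le0$,
$$y_t=(1-\beta)y_{t-1}-\beta az_{t-1}-2\beta\alpha y_{t-d},\qquad z_t=(1-\beta)z_{t-1}-\beta ay_t.$$
Writing $r(x)=1-(1-\beta)x$, we obtain
$$\sum_ty_tx^t=\frac{-\beta ax}{r(x)\bigl(r(x)+2\beta\alpha x^d\bigr)-\beta^2a^2x}.$$

Substitute $x=e^{-v/d}$ and let $d\to\infty$. The denominator converges locally uniformly to $\beta^2\alpha(\frac32+2e^{-v})$, which vanishes at $v=\log\frac43+i\pi$. By Hurwitz's theorem, for some fixed $d$ the generating function has a pole in $|x|<1$. Thus $\chi$ is bounded below by a positive constant, whereas $\psi=O(1/m)$. Since $\tau\le dn$, this proves Theorem 2. ∎

### 4.2 Proof of Theorem 3

The growth produced during an alignment may be damped after the nodes separate. To retain it, we couple the system weakly to a slowly converging mode.

Rare large excursions are known to have a singular effect on Lyapunov exponents under weak coupling [11]. Our matrices have entries of both signs, so cancellation must also be excluded. We do this by subharmonicity, a tool introduced to the study of Lyapunov exponents by Herman [13] and by Craig and Simon [9].

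**Lemma 5.** *Let $U$ be subharmonic in the unit disc, with $U\le0$ on $(0,\frac12]$. Then the mean of $U$ on $|z|=r$ is at most $C_U\sqrt r$ for small $r>0$. In particular, $U(0)\le0$.*

*Proof.* Choose $C_0\ge0$ with $U\le C_0$ on $|z|\le\frac12$. On the upper half of the unit disc, consider
$$U(\xi^2/2)-\frac{2C_0}\pi\arg\frac{1+\xi}{1-\xi}.$$
This function is subharmonic and bounded above. Its upper boundary limits are nonpositive except possibly at $0,\pm1$. The maximum principle allows finitely many exceptional boundary points [18], so the function is nonpositive. The argument term is $O(|\xi|)$, which proves the first claim. The second follows from the submean inequality. ∎

**Step 1: Adding a slow mode.**

Take $k=3$. Assign vectors of norm at most one, in a Euclidean space $V$, to some stations of nodes $1,2,3$. The vectors of nodes $1$ and $2$ will span $V$. Distinguish one vector $a_*$ of node $3$, with $\|a_*\|\le\frac12$. Replace it by $a_*+\sqrt z\,\epsilon_*$, where $0<z\le\frac12$ and $\epsilon_*$ is a unit vector orthogonal to $V$.

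We turn these into unit vectors as follows. If a station has a vector $a$ with $\|a\|<1$, introduce a new orthogonal unit vector $\epsilon'$. Place $a+(1-\|a\|^2)^{1/2}\epsilon'$ at the station and $\epsilon'$ at the next position. Give all remaining positions new orthonormal vectors.

Let $A(z)$ be the Gram matrix of the resulting vectors $\phi_i$. It is positive semidefinite with unit diagonal, and (2) still defines an iteration.

Put $v=\sum_ie_i\phi_i$. An update subtracts $(\phi_i^\top\tilde v)\phi_i$ from $v$, where the tilde means that missing updates are omitted. Each direction $\epsilon'$ is used by one node only, and the update following the station erases its component. If these components start at zero, the station therefore acts on $V\oplus\mathbb R\epsilon_*$ by subtracting $(a^\top\tilde v)a$.

Write the component of $v$ in this space as $\sqrt z\,f+y\epsilon_*$. An ordinary station performs $f\leftarrow f-(a^\top\tilde f)a$. The distinguished station performs

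$$\hat\gamma=a_*^\top\tilde f+y,\qquad f\leftarrow f-\hat\gamma a_*,\qquad y\leftarrow y-z\hat\gamma. \tag{11}$$

These rules make sense for all complex $z$. We start from $f=0$ and $y=1$. For $0<z\le\frac12$, this state comes from an initial error, because $\epsilon_*$ lies in the span of the $\phi_i$.

Let $G_N$ be the sum of the first $N$ values of $\hat\gamma$ on $\mathcal T_N$, computed at $z=0$.

A *reset word* is a finite sequence of firings of nodes $1,2,4$ with three properties:

- It begins and ends with $\tau$ firings of node $4$, written $4^\tau$.
- Nodes $1$ and $2$ each fire a multiple of $m$ times.
- If nodes $1,2,3$ are at position $0$ when it begins, it produces $f=0$, whatever the earlier history.

Node $4$ is uncoupled, so its firings only let messages arrive. By appending further firings of node $4$, we may assume that the word has length greater than $2n$.

**Step 2: Passing from rare growth to almost sure growth.**

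**Lemma 6.** *Suppose that a reset word exists and that $\limsup_NN^{-1}\log|G_N|>2\psi$. Then there are $z,\delta\in(0,\frac12]$ for which the SPD matrix $(1-\delta)A(z)+\delta I$ has the divergence property of Theorem 3.*

*Proof.* Constants in this proof may depend on the entire construction. End a *cycle* as soon as it contains a complete reset word that began with nodes $1,2,3$ at position $0$. From any configuration, a word of bounded length ends the cycle. The cycles are therefore independent and identically distributed, and their lengths have finite mean.

At the end of a cycle, $f=0$ and no relevant message is pending. Thus a cycle multiplies $y$ by a random polynomial $X(z)$ with $X(0)=1$. For $|z|\le1$, the quantity $\log|X(z)|$ is at most a constant times the cycle length. By Fatou's lemma and Fubini's theorem,
$$U(z)=\mathbb E\log|X(z)|$$
is subharmonic in the unit disc.

Consider the event that $\mathcal T_N$ occurs, nodes $1,2,3$ then finish their $N$-th sweeps, and the reset word follows. Its probability is at least $ce^{-\psi N}$. No reset word fits inside $\mathcal T_N$, since node $3$ is never silent there for more than $2pu\le n$ iterations. The first cycle therefore contains exactly $N$ distinguished updates. By (11), $X$ has degree at most $N$ and $X'(0)=-G_N$. Hence it has a root of modulus at most $N/|G_N|$.

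By Jensen's formula, the mean of $\log|X|$ on $|z|=r$ equals $\sum_l\log^+(r/|z_l|)$, where the $z_l$ are the roots. This is always nonnegative. For $r=eN/|G_N|$, it is at least one on the event just described. If $U\le0$ on $(0,\frac12]$, Lemma 5 would give
$$ce^{-\psi N}\le C\sqrt{N/|G_N|}$$
along a subsequence realizing the upper limit. This contradicts the hypothesis. We can therefore fix $z\in(0,\frac12]$ with $U(z)>0$. By the strong law of large numbers, $|y|$ grows exponentially along the cycle ends, almost surely.

It remains to make the matrix definite. For $(1-\delta)A(z)+\delta I$, let $T_l(\delta)$ be the matrix by which cycle $l$ acts on the errors of nodes $1,2,3$. These matrices are independent and identically distributed, and their entries are polynomials in $\delta$. For $|\delta|\le1$, $\log\|T_l(\delta)\|$ is again at most a constant times the cycle length. Put
$$\Lambda(\delta)=\lim_{l\to\infty}l^{-1}\,\mathbb E\log\|T_l(\delta)\cdots T_1(\delta)\|.$$
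By the Furstenberg–Kesten theorem [12], the same limit holds almost surely without the expectation. In particular, $\Lambda(0)\ge U(z)>0$.

Along $l=1,2,4,\dots$, the function $\Lambda$ is a decreasing limit of subharmonic functions, so it is subharmonic. Lemma 5 now gives $\delta\in(0,\frac12]$ with $\Lambda(\delta)>0$.

For almost every firing sequence, the initial errors with nonpositive upper growth exponent then form a proper subspace. Fubini's theorem and the strong law for the cycle lengths complete the proof. ∎

**Step 3: Constructing systems with a reset word.**

We use the forms of $u$ and $\tau$ from Section 4.1, enlarging their constants when needed. Each matrix below has a bounded number of nonzeros per row. Passing to $(1-\delta)A(z)+\delta I$ preserves sparsity and does not increase absolute row sums.

*Regime II.* Let $V=\mathbb R$ and $\alpha=\min(\frac12,\sigma-1)$. At a single station, assign $1$ to nodes $1$ and $2$, and assign $a_*=\alpha$ to node $3$. The off-node absolute row sums are at most $1+\alpha\le\sigma$, and those within a node are at most $2$. The word $4^\tau1^m4^\tau$ is a reset word.

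At $z=0$, property (A) gives
$$f_t=-(1+\alpha^2)f_{t-1}-\alpha,\qquad f_0=0,\qquad G_N=\sum_{t<N}(\alpha f_t+1).$$
Thus $N^{-1}\log|G_N|\to\log(1+\alpha^2)$. This exceeds $2\psi$ when $u=\lceil K\sqrt m\rceil$ and $K$ is large.

*Regime I.* Let $V=\mathbb R$. Choose an integer $r$ so large that the positive solution of $(1-\alpha^2)^r=\frac12$ satisfies $2\alpha^2\le\min(\sigma,\frac12)$. At a single station, assign $\alpha$ to all three nodes. The off-node absolute row sums are at most $2\alpha^2$, and those within a node are at most $2$.

Use (B) with $d\ge r$, so that $\tau\ge2rm$. In the word $4^\tau1^{rm}2^{rm}4^\tau$, nodes $1$ and $2$ do not see each other's new updates, and each subtracts half of the initial $f$. It is therefore a reset word.

On $\mathcal T_N$, at $z=0$, let $D_t$ be node $3$'s total contribution to $f$ after $t$ sweeps, minus that of node $1$. With $f_t=D_t=0$ for $t\le0$,
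$$f_t=(1-\alpha^2)f_{t-1}-2\alpha^2f_{t-d}-\alpha,\qquad D_t=(1-\alpha^2)D_{t-1}+\alpha^2D_{t-d}-\alpha.$$
Induction gives $|D_t|\le\alpha t$. Nodes $1$ and $2$ contribute equally, so $G_N=-(f_N+2D_N)/(3\alpha)$. Finally,
$$\sum_tf_tx^t=\frac{-\alpha x}{(1-x)\bigl(1-(1-\alpha^2)x+2\alpha^2x^d\bigr)}.$$

With $x=e^{-v/d}$, the second factor in the denominator tends to $\alpha^2(1+2e^{-v})$, which vanishes at $v=\log2+i\pi$. As before, there is a pole in $|x|<1$ for a fixed large $d$. The upper growth exponent of $G_N$ is thus a positive constant, which exceeds $2\psi=O(1/m)$ for large $m$.

*Regime III.* Put
$$\alpha=\min(\tfrac12,\tfrac\sigma2-1),\qquad\eta=\alpha^2/2,\qquad g=1+\eta,\qquad\ell=\lfloor m/(5u)\rfloor-1.$$
Let $V$ have the orthonormal basis $\epsilon_0,\dots,\epsilon_\ell$, and put $a_i=(\epsilon_{i-1}-\epsilon_i)/\sqrt2$. Assign vectors as follows.

| Station | Node 1 | Node 2 | Node 3 |
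|---|---|---|---|
| $0$ | $(\epsilon_1+\epsilon_0)/\sqrt2$ | $(\epsilon_1-\epsilon_0)/\sqrt2$ | none |
| $1$ | none | none | $a_*=\sqrt\eta\,(\epsilon_\ell-\epsilon_1)$ |
| $i=2,\dots,\ell$ | $a_i$ | $a_i$ | $\alpha a_i$ |

On nodes $1$ and $2$, the absolute row sums are at most $2+2\alpha$ off the node and $2$ within it. On node $3$, the corresponding bounds are $4\alpha$ and $2+\alpha^2$. The required row sum bounds follow.

Consider the word $4^\tau(1\,2\,4^\tau)^{m\ell}$. Here nodes $1$ and $2$ act simultaneously at each station. Station $0$ erases the coordinates $f_0,f_1$. Station $i\ge2$ applies $I-2a_ia_i^\top$, which exchanges $f_{i-1}$ and $f_i$. Each sweep therefore maps $f$ to $(0,f_2,\dots,f_\ell,0)$. After $\ell$ sweeps $f=0$, so this is a reset word.

We now estimate $G_N$. On $\mathcal T_N$, station $i\ge2$ applies $I-(2+\alpha^2)a_ia_i^\top$, that is,
$$(f_{i-1},f_i)\leftarrow(gf_i-\eta f_{i-1},\ gf_{i-1}-\eta f_i).$$
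We claim that, for $z=0$ and large $\ell$, the state just after station $1$ in every sweep satisfies

$$F:=f_1>0,\qquad|f_i|\le\frac4\eta\,g^{i-\ell}F\quad(2\le i\le\ell). \tag{12}$$

In the first sweep this state is $-a_*$, which satisfies (12).

Assume (12), and define $Y_1=F$ and $Y_i=gY_{i-1}-\eta f_i$. The sweep ends with coordinates $f_i'=gf_{i+1}-\eta Y_i$ for $1\le i<\ell$, and $f'_\ell=Y_\ell$. If $\ell$ is sufficiently large in terms of $\eta$, then
$$|g^{1-i}Y_i-F|\le4\ell g^{1-\ell}F\le F/2\qquad(1\le i\le\ell).$$
It follows that, for $1\le i<\ell$,
$$|f_i'|\le\Bigl(\frac4\eta g^{3-\ell}+\frac32\eta\Bigr)g^{i-1}F\le2\eta g^{i-1}F.$$

In the next sweep, station $0$ erases coordinates $0$ and $1$. Station $1$ has $\hat\gamma=\sqrt\eta\,Y_\ell+1$ and produces
$$F'=\eta Y_\ell+\sqrt\eta\ge\tfrac\eta2g^{\ell-1}F.$$
Hence $|f_i'|\le4g^{i-\ell}F'$ for $2\le i<\ell$. The last coordinate becomes $Y_\ell-F'$, whose modulus is at most $F'/\eta$. This proves (12) by induction.

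In each sweep $\hat\gamma=F/\sqrt\eta>0$. Therefore $G_N\ge(\frac\eta2g^{\ell-1})^{N-1}$. For fixed $u$ and large $m$, its growth exponent is at least $\frac m{10u}\log g$. This exceeds $2\psi=2C_3m/u^2$ when $u$ is a sufficiently large constant.

Lemma 6 applies in all three regimes, which proves Theorem 3. ∎

## 5 Discussion

### 5.1 Influence of $\rho$

Carson and Ma suggest choosing the data distribution to reduce $\rho$. Our results give this suggestion two precise targets. For $\beta=1$, bringing $n\rho$ below $2$ raises the guaranteed tolerance from order $p$ to order $\sqrt{np}$. Bringing it below $1$ raises the tolerance to order $n$. The Laplacian experiments in [4] have $n\rho\le3/4$, so they all lie in Regime I.

### 5.2 Influence of $\tau$

The ratio $\tau/p$ is the latency measured in local updates. In these units, the three thresholds are $m$, $\sqrt m$ and $1$. With exponential computation times, these are the mean duration of a sweep, its standard deviation, and the mean duration of one update. In Regime III, enlarging the subdomains gives no worst-case protection against latency, although $\rho\tau$ tends to zero.

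### 5.3 Influence of $\beta$

For small $\rho\tau$, condition (1) permits $\beta$ close to $2$. For Algorithm 1 with delays that are a small fixed fraction of $n$, the worst-case limit is instead $2/(1+n\rho)$.

The same obstruction occurs in shared memory. Suppose that all $p$ processors sweep all $n$ unknowns and add their corrections to $x$, as in [4, Algorithm 1], and that $p\beta>2$. Repeat the Regime III argument of Section 4.1 with $k=p$, sweep length $n$, and the matrix $T$ alone. Aligned processors then perform relaxation with $\omega=p\beta$. This gives mean-square divergence for all large $n$, with a delay independent of $n$.

### 5.4 Scope of the results

The thresholds are worst-case statements over $\mathcal A(\sigma,\Delta)$, and particular matrices may tolerate much more delay. The divergent examples are specially constructed, and most of their rows are uncoupled. Almost sure divergence is proved only for $\beta=1$, and its proof does not bound the condition number. We have not determined the tolerance exactly on the two boundary curves.

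## 6 Conclusions

We have determined the order of the delay tolerated by asynchronous Jacobi when its cyclic local sweeps are randomly interleaved. The order is $n$, $\sqrt{np}$ or $p$, with transitions at $\beta(1+n\rho)=2$ and $\beta(1+n\rho/2)=2$. Below the threshold, the method attains the order of the synchronous RGS bound under history-dependent delays. Above it, a constant delay can cause divergence. Random timing therefore gives the worst-case delay tolerance of random sampling when the off-node coupling is below the first transition, and fails to do so beyond it.

## References

1. H. Avron, A. Druinsky, A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. *J. ACM* 62 (2015).
2. A. H. Baker, R. D. Falgout, T. V. Kolev, U. M. Yang. Multigrid smoothers for ultraparallel computing. *SIAM J. Sci. Comput.* 33 (2011).
3. D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.
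4. E. Carson, Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.
5. D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2 (1969).
6. Y. K. Cheung, R. Cole. A unified approach to analyzing asynchronous coordinate descent and tatonnement. arXiv:1612.09171, 2016.
7. Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254, 2018.
8. E. Coleman. Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232, 2026.
9. W. Craig, B. Simon. Subharmonicity of the Lyaponov index. *Duke Math. J.* 50 (1983).
10. S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43 (1984).
11. B. Derrida, H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *J. Phys. A* 16 (1983).
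12. H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31 (1960).
13. M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58 (1983).
14. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
15. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11 (1983).
16. D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.* 35 (2010).
17. A. A. Mogul'skii. Small deviations in a space of trajectories. *Theory Probab. Appl.* 19 (1974).
18. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
19. R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185 (2021).
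20. T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.
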